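\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ou}{\overline{u}}
\newcommand{\uu}{\underline{u}}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step #1:}}

\begin{document}

\title[Shock waves of the time-delayed Burgers equation]{Shock waves and the vanishing delay limit of the time-delayed Burgers equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $u_t+u(x,t-\tau)u_x=\nu u_{xx}$ on the real line. First, we construct its viscous shocks for every delay and show that their speed depends on $\kappa=\tau/\nu$. Then, we determine the limit of its solutions, for all times, when $\nu,\tau\to0$ and $\tau/\nu\to\kappa\in[0,\infty]$. If $\kappa$ is finite and the initial datum is bounded and continuous, the limit is the unique solution of the inviscid Burgers equation whose jumps travel at these speeds. For $\kappa>0$, it is not a weak solution unless all its jumps are stationary. If $\kappa=\infty$ and the datum is bounded and Lipschitz, the limit is given by an explicit formula which selects the slowest characteristic of the appropriate sign. Lastly, we prove that for all $\nu,\tau>0$ the viscous shocks are asymptotically stable, up to translation, under exponentially localized perturbations of arbitrary size.
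\end{abstract}

\subjclass[2020]{35L67, 35B25, 35C07, 35R10, 35B35}
\keywords{Burgers equation, time-delay, singular limit, non-conservative shocks, stability}

\maketitle

\section{Introduction}

The Burgers equation is the basic model for the competition between nonlinear steepening and dissipation. Two facts about it are classical. When the viscosity vanishes, its solutions converge to the entropy solution of
\begin{equation}\label{burgers}
u_t+(u^2/2)_x=0,
\end{equation}
whose jumps travel at the Rankine--Hugoniot speed $(u_-+u_+)/2$ \cite{Hopf}. When the viscosity is fixed, its shock profiles are asymptotically stable \cite{IO}.

If the convection velocity responds to the state only after a time $\tau$, the term $uu_x$ becomes $u(x,t-\tau)u_x$. Liu \cite{Liu} proved that the resulting equation, with Dirichlet conditions, is exponentially stable when the delay is small. The periodic case was treated in \cite{SM}, and the problem was revisited in \cite{TW} with fixed point and comparison arguments. Zhu \cite{Zhu} considered the delayed Kuramoto--Sivashinsky equation. Ammari, Chentouf and Smaoui \cite{ACS} obtained a small-delay stability theorem for
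\[
u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)u_x+\alpha(x)u=0
\]
on a bounded interval, and explored larger delays numerically.

These stability theorems concern the zero solution. Moreover, in \cite{Liu,ACS} the delay is handled as a perturbation, and its admissible size tends to zero with $\nu$. This raises two questions. How small must the delay be, compared with the viscosity, in order to be negligible? What governs the solutions when it is not negligible? The present article answers both for the second order problem
\begin{equation}\label{1}
\left\{
\begin{array}{ll}
u_t(x,t)+u(x,t-\tau)\,u_x(x,t)=\nu\,u_{xx}(x,t), & x\in\R,\ t>0,\\
u(x,s)=v(x,s), & x\in\R,\ s\in[-\tau,0].
\end{array}
\right.
\end{equation}
We work on the whole line, without damping. Our method rests on the maximum principle, and we make no claim about $\mu>0$.

The main results are the following.
\begin{enumerate}
\item For $\nu>0$ and states $a>b$, problem (\ref{1}) has a travelling wave from $a$ to $b$ with a unique speed $c_\kappa(a,b)$, where $\kappa=\tau/\nu$. This is the Rankine--Hugoniot speed only if $\kappa(a+b)=0$ (Theorem \ref{t:wave}).
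\item Let $\nu,\tau\to0$ with $\tau/\nu\to\kappa<\infty$. For every bounded continuous initial datum, the solutions converge, for all times, to the unique solution of $u_t+uu_x=0$ whose jumps travel at speed $c_\kappa$, in the sense of Definition \ref{def} (Theorem \ref{t:finite}).
\item Let $\tau\to0$ and $\nu/\tau\to0$, the case $\nu=0$ included. For every bounded Lipschitz datum $u_0$, the limit at $(x,t)$ is, off its jumps, the root of $k=u_0(x-kt)$ of least modulus among those having the sign of $u_0(x)$ (Theorem \ref{t:infinite}).
\item For all $\nu,\tau>0$, every solution whose initial state tends exponentially to $a$ at $-\infty$ and to $b<a$ at $+\infty$ converges uniformly to a translate of the travelling wave. Neither the delay nor the perturbation has to be small (Theorem \ref{t:stab}).
\end{enumerate}
In particular, the entropy solution is recovered for all bounded Lipschitz data if and only if $\tau/\nu\to0$. Otherwise, a vanishing delay changes the limit by an amount of order one.

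To our knowledge, neither the shocks nor the singular limit of (\ref{1}) have been determined before. The closest works replace the convection velocity by a spatial average of $u$ \cite{BF,NM,GVW}. In \cite{GVW}, among other things, the local limit of such a model is justified before shocks form, and non-entropic limits are exhibited for discontinuous data. That non-conservative approximations may select their own shock speeds is well known \cite{HL,DLM}.

The main difficulty is that (\ref{1}) is neither in conservation form nor order preserving. Three observations make up for this. A solution can still be compared with any \emph{decreasing} supersolution. When $\tau/\nu$ is bounded, the delay is asymptotically invisible at points where a smooth test function touches the solution. Finally, one half of Galilean invariance survives, as the inequality (\ref{gal}), and it yields uniqueness of the limit. We combine them with the half-relaxed limits of Barles and Perthame \cite{BP}, and we use travelling waves as barriers as in front propagation \cite{BS}. Our notion of solution is in the spirit of Giga's viscosity solutions with shocks \cite{Giga}. The stability proof adapts the sub- and supersolution method of \cite{FM,Chen,SZ}.

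The article is arranged as follows. Section 2 deals with well-posedness and comparison. The travelling waves are constructed in Section 3. Sections 4 and 5 treat the singular limit for finite and infinite $\kappa$. Section 6 is devoted to stability, and Section 7 contains some closing comments.

\section{Well-posedness and comparison}

Throughout, $\nu\ge0$ and $\tau\ge0$ are not both zero. Every history $v$ is of class $C^1$ and is bounded together with its first derivatives, and $M$ denotes a bound for $|v|$.

If $\tau>0$, problem (\ref{1}) is linear on each interval $[j\tau,(j+1)\tau]$. Linear parabolic theory \cite{Lie}, or the method of characteristics if $\nu=0$, therefore gives a unique global bounded solution. For $t>0$, it is of class $C^{2,1}$ if $\nu>0$, and of class $C^1$ if $\nu=0$. The case $\tau=0$ is classical. The solution satisfies
\[
\LL u=0,\qquad \LL=\partial_t+u(x,t-\tau)\,\partial_x-\nu\,\partial_x^2 .
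\]
By the maximum principle, $\sup_x u(x,t)$ is nonincreasing for $t\ge0$, and $|u|\le M$. The equation is invariant under $u(x,t)\mapsto-u(-x,t)$. The words ``by symmetry'' always refer to this map.

\begin{lemma}\label{l:comp}
Let $\nu>0$, let $I$ be $\R$ or a compact interval, and let $0\le t_0<t_1$. Let $V\in C^{2,1}$ be bounded, with $V_x$ bounded, and suppose that
\[
V_x\le0,\qquad V_t+V(x,t-\tau)V_x-\nu V_{xx}\ge0 .
\]
If $u\le V$ on $I\times[t_0-\tau,t_0]$ and on $\partial I\times[t_0,t_1]$, then $u\le V$ on $I\times[t_0,t_1]$.
\end{lemma}

\begin{proof}
The difference $w=u-V$ satisfies $\LL w\le|V_x|\,w(x,t-\tau)$. If $\tau>0$, apply the maximum principle on successive intervals of length $\tau$. On each of them the right-hand side is nonpositive. If $\tau=0$, this is the usual maximum principle with a bounded coefficient of order zero.
\end{proof}

The next lemma shows that the delay has little effect at an approximate maximum.

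\begin{lemma}\label{l:flat}
Given $M,K,\eps>0$, there exist $R>K$ and $\delta>0$ with the following property. Suppose that, on $(-R,R)\times(-R,0]$,
\[
w_t+\beta w_x=w_{xx},\qquad |\beta|\le M,\qquad |w|\le M,\qquad w\le w(0,0)+\delta .
\]
Then $|w(0,-s)-w(0,0)|\le\eps$ for $0\le s\le K$.
\end{lemma}

\begin{proof}
Otherwise, there are counterexamples $(w_j,\beta_j)$ with $R=j$ and $\delta=1/j$. By interior $W^{2,1}_p$ estimates, along a subsequence, $w_j$ and $\partial_xw_j$ converge locally uniformly on $\R\times(-\infty,0]$, while $\beta_j$ converges weakly-$*$. The limit $w$ solves a heat equation with bounded drift and attains its maximum at $(0,0)$. The Harnack inequality \cite{Lie}, applied to $w(0,0)-w$, shows that $w$ is constant. This is a contradiction.
\end{proof}

In the singular limit, $u^n$ denotes the solution with parameters $\nu_n,\tau_n$ and history $v^n$, and we assume
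\begin{equation}\label{H}
\nu_n,\tau_n\to0,\qquad |v^n|\le M,\qquad v^n(\cdot,0)\to u_0\ \text{ locally uniformly}.
\end{equation}
Thus $u_0$ is bounded and continuous. For $t\ge0$, the half-relaxed limits are
\[
\ou(x,t)=\limsup u^n(x',t'),\qquad \uu(x,t)=\liminf u^n(x',t'),
\]
as $n\to\infty$ and $(x',t')\to(x,t)$ with $t'\ge0$. They are respectively upper and lower semicontinuous. If $\ou<k$ on a compact set, then $u^n<k$ on a fixed neighborhood of that set in $\{t\ge0\}$ for all large $n$.

\begin{lemma}\label{l:trace}
Under (\ref{H}), we have $\ou(\cdot,0)=\uu(\cdot,0)=u_0$.
\end{lemma}

\begin{proof}
Given $x_0$ and $\eps>0$, there is $A>0$ such that, for large $n$, the function
\[
u_0(x_0)+\eps+A\big(\sqrt{1+(x-x_0)^2}-1\big)+A(M+1)t
\]
dominates $u^n$ at $t=0$ and is a supersolution for $\LL$. Hence $\ou(x_0,0)\le u_0(x_0)+\eps$. The lower bound follows by symmetry.
\end{proof}

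\section{Travelling waves}

Let $\nu>0$ and $\kappa=\tau/\nu$. The function $U((x-ct)/\nu)$ is a travelling wave of (\ref{1}) from $a$ to $b$ exactly when
\begin{equation}\label{tw}
U''(z)=\big(U(z+c\kappa)-c\big)U'(z),\qquad U(-\infty)=a,\quad U(+\infty)=b .
\end{equation}
Let $a>b$. By (\ref{tw}), $U'$ never vanishes, so $U'<0$. The function $\log|U'|$ is concave, and its slope tends to $a-c$ at $-\infty$ and to $b-c$ at $+\infty$. Since $U'$ is integrable, it follows that $U'$ is bounded and $b\le c\le a$.

Profiles provide barriers for Lemma \ref{l:comp}. Let $U$ solve (\ref{tw}), let $d\ge0$, and put $V=U(z)+d$ with $z=(x-x_0-\sigma t)/\nu$. For any delay $\tau$,
\begin{multline}\label{res}
\nu\big(V_t+V(x,t-\tau)V_x-\nu V_{xx}\big)\\
=\big[U(z+\sigma\tau/\nu)-U(z+c\kappa)+c+d-\sigma\big]U'(z).
\end{multline}
Since $U$ is decreasing and Lipschitz, this is nonnegative in two cases: when $\sigma\ge c+d$ and $\tau/\nu=\kappa$, and when $\sigma>c+d$ and $\tau/\nu$ is close enough to $\kappa$.

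\begin{theorem}\label{t:wave}
Let $\kappa\ge0$ and $a>b$. There is exactly one number $c=c_\kappa(a,b)$ for which (\ref{tw}) has a solution. It has the following properties.
\begin{enumerate}
\item $b<c<a$ and $c_\kappa(-b,-a)=-c_\kappa(a,b)$.
\item If $\kappa(a+b)=0$, then $c=(a+b)/2$. If $\kappa>0$ and $a+b>0$, then
\[
\max(b,0)<c_\kappa(a,b)<\frac{a+b}2,\qquad \lim_{\kappa\to\infty}c_\kappa(a,b)=\max(b,0).
\]
\item Set $c_\kappa(a,a)=a$. For $a\ge b$, $a'\ge b'$ and $d\ge0$,
\begin{equation}\label{gal}
a'\le a+d,\quad b'\le b+d\quad\Longrightarrow\quad c_\kappa(a',b')\le c_\kappa(a,b)+d .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\step1 For $h\ge0$, we first solve
\begin{equation}\label{y}
y''(s)=\big(1-y(s-h)\big)y'(s).
\end{equation}
For $s<0$, take $y=\sum_{n\ge1}a_ne^{ns}$, where $a_1=1$ and
\[
n(n-1)a_n=-\sum_{j+k=n}k\,e^{-jh}a_ja_k,\qquad n\ge2 .
\]
By induction $|a_n|\le1$, so the series converges and solves (\ref{y}). If $h>0$, it extends uniquely to $\R$ by the method of steps. If $h=0$, it equals $2e^s/(2+e^s)$. In all cases
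\begin{equation}\label{yint}
y'(s)=\exp\Big(s-\int_{-\infty}^{s-h}y(r)\,dr\Big),
\end{equation}
so that $0<y\le e^s$ and $0<y'\le e^s$. These bounds, the continuity of the $a_n$ in $h$ and the uniqueness of the extension show that $y=y_h$ depends continuously on $h$, locally uniformly in $s$.

There is $s_0$ with $y(s_0)>1$, since otherwise $y$ would be bounded, increasing and convex. Hence $y'$ decays exponentially at $+\infty$, uniformly for nearby $h$. Thus $\Phi(h)=y_h(+\infty)$ is finite and continuous in $h$. Integrating (\ref{y}) gives
\[
\Phi=\int_\R y(s-h)y'(s)\,ds\le\frac{\Phi^2}{2},
\]
with equality exactly when $h=0$. Moreover, (\ref{yint}) gives $y'\ge\exp(s-e^{s-h})$. Consequently,
\begin{equation}\label{Phi}
\Phi(0)=2,\qquad \Phi(h)>2\ \text{ for }h>0,\qquad \Phi(h)\ge e^h .
\end{equation}

\step2 To prove existence, we may assume by symmetry that $a+b\ge0$. Let $c\ge0$, $p=c-b>0$ and $h=\kappa cp$. Then $U(z)=b+p\,y_h(-pz)$ solves (\ref{tw}), provided that
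\begin{equation}\label{law}
(c-b)\,\Phi\big(\kappa c(c-b)\big)=a-b .
\end{equation}
At $c=\max(b,0)$, the left-hand side equals $2\max(-b,0)\le a-b$. At $c=(a+b)/2$, it is at least $a-b$. Hence (\ref{law}) has a root between these two values, and this root exceeds $b$. If $\kappa>0$ and $a+b>0$, both inequalities are strict. If $\kappa(a+b)=0$, the root is $(a+b)/2$. Finally, (\ref{Phi}) gives $(c-b)e^{\kappa c(c-b)}\le a-b$, so $c\to\max(b,0)$ as $\kappa\to\infty$.

\step3 Take $\nu=1$ and $\tau=\kappa$. Let $(U,c)$ and $(\widetilde U,c')$ be any solutions of (\ref{tw}) with end states $a>b$ and $a'>b'$. Suppose that $d\ge0$, $a'<a+d$ and $b'<b+d$. For $x_0$ large,
\[
\widetilde U(x-c't)\le U\big(x-x_0-(c+d)t\big)+d
\]
holds for $-\kappa\le t\le0$. By (\ref{res}) and Lemma \ref{l:comp}, it holds for all $t>0$. If $c'>c+d$, we let $t\to\infty$ along a ray of intermediate speed and obtain $a'\le b+d$. But then $c'\le a'\le b+d\le c+d$, which is absurd. Hence $c'\le c+d$.

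Replacing $d$ by $d+\eps$ and letting $\eps\to0$, we obtain the uniqueness of the speed, as well as (\ref{gal}) for $a>b$ and $a'>b'$. If $a=b$ or $a'=b'$, then (\ref{gal}) follows from the fact that each speed lies between its two states.
\end{proof}

\section{The singular limit for a finite ratio}

In this section, $\kappa\in[0,\infty)$. We begin by formulating the limit problem.

\begin{definition}\label{def}
A bounded upper semicontinuous function $w$ on $\R\times[0,\infty)$ is a \emph{$\kappa$-subsolution} if the following hold at every $(x_0,t_0)$ with $t_0>0$.
\begin{enumerate}
\item[(A)] If $\phi\in C^2$ and $w-\phi$ has a local maximum at $(x_0,t_0)$ relative to $\{t\le t_0\}$, then $\phi_t+w\phi_x\le0$ at $(x_0,t_0)$.
\item[(B)] Let $a\ge b$ satisfy $w(x_0,t_0)\le a$ and $\limsup_{x\downarrow x_0}w(x,t_0)\le b$, and let $\sigma>c_\kappa(a,b)$. Then $\limsup w(x,t)\le b$ as $(x,t)\to(x_0,t_0)$ with $t>t_0$ and $x-x_0\ge\sigma(t-t_0)$.
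\end{enumerate}
A function $w$ is a \emph{$\kappa$-supersolution} if $-w(-x,t)$ is a $\kappa$-subsolution. A bounded function is a \emph{$\kappa$-solution with datum $u_0$} if its upper and lower semicontinuous envelopes are a $\kappa$-subsolution and a $\kappa$-supersolution respectively, and both equal $u_0$ at $t=0$.
\end{definition}

Condition (A) is the inequality $u_t+uu_x\le0$ in the viscosity sense. It does not determine the speed of a downward jump, which is the purpose of (B).

\begin{lemma}\label{l:sub}
Let $\nu_n>0$, $\nu_n\to0$, $\tau_n/\nu_n\to\kappa$ and $|v^n|\le M$. Then $\ou$ is a $\kappa$-subsolution and $\uu$ is a $\kappa$-supersolution.
\end{lemma}

\begin{proof}
By symmetry, it is enough to treat $\ou$.

\step1 We prove (A). We may assume that the maximum is strict on $I\times[t_0-r,t_0]$, where $I=[x_0-r,x_0+r]$. Along a subsequence, choose $(x_n',t_n')\to(x_0,t_0)$ with $u^n(x_n',t_n')\to\ou(x_0,t_0)$. Let $(x_n,t_n)$ maximize $u^n-\phi$ on $I\times[t_0-r,t_n']$. By strictness, $(x_n,t_n)\to(x_0,t_0)$ and $u^n(x_n,t_n)\to\ou(x_0,t_0)$. At $(x_n,t_n)$ we have
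\begin{equation}\label{touch}
\phi_t+u^n(x_n,t_n-\tau_n)\,\phi_x\le\nu_n\phi_{xx}.
\end{equation}
The function $w_n(y,s)=u^n(x_n+\nu_ny,t_n+\nu_ns)$ solves a heat equation with drift bounded by $M$. For fixed $R$ and large $n$, it satisfies $w_n\le w_n(0,0)+CR\nu_n$ on $(-R,R)\times(-R,0]$. Since $\tau_n/\nu_n$ is bounded, Lemma \ref{l:flat} yields
\[
u^n(x_n,t_n-\tau_n)-u^n(x_n,t_n)\to0 .
\]
Passing to the limit in (\ref{touch}) proves (A).

\step2 We prove (B). Take $d>0$ so small that $\sigma'=c_\kappa(a,b)+3d<\sigma$. Choose $r>0$ such that $\ou<a+d$ on $I\times[t_0,t_0+r]$ and $\ou(\cdot,t_0)<b+d$ on $(x_0,x_0+r]$. Then choose $h\in(0,r)$ such that $|\sigma'|h<r$ and $\ou(x_0+r,t)<b+d$ for $t_0\le t\le t_0+h$.

Let $U$ be a profile from $a+d$ to $b$. By (\ref{gal}), its speed is at most $\sigma'-2d$. For small $\eta>0$, put
\[
V_n(x,t)=U\Big(\frac{x-x_0-\eta-\sigma'(t-t_0)}{\nu_n}\Big)+d .
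\]
By (\ref{res}), $V_n$ is a decreasing supersolution for large $n$. We have $V_n>b+d$ everywhere. For large $n$, we also have $V_n>a+d$ on $\{x\le x_0+\eta/2\}\times[t_0-\tau_n,t_0]$ and on $\{x_0-r\}\times[t_0,t_0+h]$. Hence Lemma \ref{l:comp} applies and gives $u^n\le V_n$ on $I\times[t_0,t_0+h]$.

Let $n\to\infty$ and then $\eta\to0$. We obtain $\ou\le b+d$ at all interior points of this rectangle with $x-x_0>\sigma'(t-t_0)$. Since $d$ is arbitrarily small, (B) follows.
\end{proof}

For a function $w$, we write
\[
\zeta_w(x,t)=x-t\,w(x,t).
\]
If $w$ is a smooth solution of (\ref{burgers}), this is the foot of the characteristic through $(x,t)$. The next lemma follows this quantity backward in time.

\begin{lemma}\label{l:back}
Let $0<t_0<t_1$, and let $\Gamma$ be the closed segment joining $(x_1,t_1)$ to $(x_1-\sigma(t_1-t_0),t_0)$.
\begin{enumerate}
\item If $w$ is a $\kappa$-subsolution and $w<\sigma$ on $\Gamma$, there is $x'\ge x_1-\sigma(t_1-t_0)$ with $\zeta_w(x',t_0)\le\zeta_w(x_1,t_1)$.
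\item If $w$ is a $\kappa$-supersolution and $w>\sigma$ on $\Gamma$, there is $x'\le x_1-\sigma(t_1-t_0)$ with $\zeta_w(x',t_0)\ge\zeta_w(x_1,t_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, we only prove the first assertion. Put $\xi=\zeta_w(x_1,t_1)$ and $z=x-x_1+\sigma(t_1-t)$, and suppose that the assertion fails. The function $\zeta_w$ is lower semicontinuous and tends to $+\infty$ with $x$. Hence there is $\eta>0$ such that $\zeta_w(\cdot,t_0)\ge\xi+\eta$ for $z\ge-\eta$, and $w<\sigma$ for $|z|\le\eta$, $t_0\le t\le t_1$.

Let $\psi(z)$ be smooth, nonincreasing and zero for $z\ge0$. Let $0<\eps<\eta/(t_1-t_0)$. The minimum $m$ of $\zeta_w+\psi(z)+\eps(t-t_0)$ over $\{z\ge-\eta,\ t_0\le t\le t_1\}$ is less than $\xi+\eta$. If $\psi(-\eta)$ is large enough, it is therefore attained at a point with $z>-\eta$ and $t>t_0$. At that point,
\[
\phi=\frac{x+\psi(z)+\eps(t-t_0)-m}{t}
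\]
touches $w$ from above, and $t(\phi_t+w\phi_x)=\eps+(w-\sigma)\psi'(z)>0$. This contradicts (A).
\end{proof}

We can now prove the comparison principle for the limit problem.

\begin{proposition}\label{p:comp}
Let $w$ be a $\kappa$-subsolution and $\widetilde w$ a $\kappa$-supersolution, with $w(\cdot,0)\le\widetilde w(\cdot,0)$. Then
\[
\zeta_w(x,t)>\zeta_{\widetilde w}(y,t)\qquad\text{whenever } x>y \text{ and } t>0 .
\]
\end{proposition}

\begin{proof}
Let $M$ bound $|w|$ and $|\widetilde w|$. Call $(x,y)$ a \emph{$t$-pair} if $\zeta_w(x,t)\le\zeta_{\widetilde w}(y,t)$, that is, if
\begin{equation}\label{pair}
\frac{x-y}{t}\le w(x,t)-\widetilde w(y,t).
\end{equation}
This is a closed condition on $(x,y,t)$ for $t>0$. We have to show that it forces $x\le y$. Fix $\eps>0$. For $0<t<1/\eps$, define
\[
G_t(x,y)=\frac{x-y}{t}-\eps|x|,\qquad E(t)=\sup\{G_t(x,y):(x,y)\text{ is a $t$-pair}\}.
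\]
The function $G_t$ is strictly increasing in $x$ and strictly decreasing in $y$.

\step1 Since $(0,2Mt)$ is a $t$-pair, $E\ge-2M$. It follows that the supremum is attained, that maximizers satisfy $\eps|x|\le4M$ and $|x-y|\le2Mt$, and that $E$ is upper semicontinuous. By (\ref{pair}), semicontinuity and the ordering at $t=0$,
\begin{equation}\label{E0}
\limsup_{t\downarrow0}E(t)\le0 .
\end{equation}
Let $(x,y)$ be a maximizer at time $t+h$. Lemma \ref{l:back}, with $\sigma=\pm(M+1)$, provides a $t$-pair $(x',y')$ with $x'\ge x-(M+1)h$ and $y'\le y+(M+1)h$. Therefore
\begin{equation}\label{Elip}
E(t+h)\le E(t)+Ch,\qquad h>0,
\end{equation}
where $C$ is uniform on compact subintervals of $(0,1/\eps)$.

\step2 Fix $t$ with $E(t)\ge0$. We claim that
\begin{equation}\label{dini}
\limsup_{h\downarrow0}\frac{E(t+h)-E(t)}{h}\le\eps M .
\end{equation}
It suffices to consider a sequence $h\downarrow0$ along which $E(t+h)\ge E(t)$ and maximizers $(x_h,y_h)$ at time $t+h$ converge. Their limit $(x_0,y_0)$ is a maximizer at time $t$. Put
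\[
d=\frac{x_0-y_0}{t}\ge0,\qquad a=w(x_0,t),\qquad b=\widetilde w(y_0,t).
\]
Then $a-b\ge d$ by (\ref{pair}). By maximality, $(x,y_0)$ is not a $t$-pair for $x>x_0$, and $(x_0,y)$ is not a $t$-pair for $y<y_0$. Hence
\begin{equation}\label{sides}
\limsup_{x\downarrow x_0}w(x,t)\le b+d,\qquad \liminf_{y\uparrow y_0}\widetilde w(y,t)\ge a-d .
\end{equation}
Set $c_1=c_\kappa(a,b+d)$ and $c_2=c_\kappa(a-d,b)$. Inequality (\ref{gal}) gives $c_1\le c_2+d$.

Fix $\delta>0$. For small $h$, we shall find a $t$-pair $(x',y')$ and numbers $\sigma_1,\sigma_2$ such that
\begin{equation}\label{goal}
\begin{gathered}
x'\ge x_h-\sigma_1h,\qquad y'\le y_h-\sigma_2h,\\
\sigma_1-\sigma_2\le d+2\delta,\qquad |\sigma_1|\le M+\delta .
\end{gathered}
\end{equation}

\emph{Case 1: $x_h>x_0+(c_1+\delta)h$.} Take $\sigma_1=b+d+\delta$ and $\sigma_2=b-\delta$. Since $\sigma_1\le c_1+\delta$, the backward segment of speed $\sigma_1$ from $(x_h,t+h)$ to time $t$ lies in the set $\{(x,s):x-x_0>(c_1+\delta)(s-t)\}$. By (\ref{sides}) and (B), $w<\sigma_1$ on this segment when $h$ is small. Also, $\widetilde w>\sigma_2$ near $(y_0,t)$ by lower semicontinuity. Lemma \ref{l:back} gives $x'$ and $y'$ as in (\ref{goal}), and they form a $t$-pair because
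\[
\zeta_w(x',t)\le\zeta_w(x_h,t+h)\le\zeta_{\widetilde w}(y_h,t+h)\le\zeta_{\widetilde w}(y',t).
\]

\emph{Case 2: $y_h<y_0+(c_2-\delta)h$.} This is symmetric to Case 1, with $\sigma_1=a+\delta$ and $\sigma_2=a-d-\delta\ge c_2-\delta$.

\emph{Case 3: neither inequality holds.} Take $(x',y')=(x_0,y_0)$, $\sigma_1=c_1+\delta$ and $\sigma_2=c_2-\delta$. Then (\ref{goal}) holds because $c_1\le c_2+d$.

Now let $d_h=(x_h-y_h)/(t+h)$, which tends to $d$. By (\ref{goal}) and the monotonicity of $G_t$,
\[
E(t)\ge G_t(x_h-\sigma_1h,\,y_h-\sigma_2h)\ge E(t+h)+\frac ht(d_h-d-2\delta)-\eps(M+\delta)h .
\]
Letting $h\to0$ and then $\delta\to0$ proves (\ref{dini}).

\step3 Let $E_+=\max(E,0)$. By (\ref{Elip}), $E_+-Ct$ is locally nonincreasing, so the increments of $E_+$ are bounded above by the integral of its almost everywhere derivative. This derivative is at most $\eps M$, by (\ref{dini}) and upper semicontinuity. With (\ref{E0}), we get $E(t)\le\eps Mt$. Thus every $t$-pair satisfies $(x-y)/t\le\eps(Mt+|x|)$, and it remains to let $\eps\to0$.
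\end{proof}

We write $u_\pm(x,t)=u(x\pm0,t)$. Our first convergence result is the following.

\begin{theorem}\label{t:finite}
Let $0\le\kappa<\infty$, and let $u_0$ be bounded and continuous. There is a $\kappa$-solution $u=u^\kappa$ with datum $u_0$, unique up to its values at jump points. It has the following properties.
\begin{enumerate}
\item For $t>0$, the map $x\mapsto x-tu(x,t)$ is strictly increasing. In particular, $u(\cdot,t)$ has at most countably many discontinuities, all of which are downward jumps.
\item If $u(\cdot,t)$ is continuous at $x$ and $k=u(x,t)$, then $k=u_0(x-kt)$, and $u=k$ on the segment joining $(x-kt,0)$ to $(x,t)$.
\item At a jump point $(x,t)$,
\[
\lim_{h\downarrow0}u(x+\sigma h,t+h)=
\begin{cases}
u_-&\text{if }\sigma<c_\kappa(u_-,u_+),\\
u_+&\text{if }\sigma>c_\kappa(u_-,u_+).
\end{cases}
\]
\end{enumerate}
Moreover, suppose that (\ref{H}) holds, with $\nu_n>0$ and $\tau_n/\nu_n\to\kappa$. Then, for every $t>0$, $u^n(\cdot,t)\to u(\cdot,t)$ at each continuity point of $u(\cdot,t)$, and hence in $L^1_{\rm loc}(\R)$.
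\end{theorem}

\begin{proof}
\step1 Take any sequence as in the last assertion; such sequences exist by mollification. By Lemmas \ref{l:trace} and \ref{l:sub} and Proposition \ref{p:comp},
\begin{equation}\label{mono}
\zeta_{\ou}(y,t)\le\zeta_{\uu}(y,t)<\zeta_{\ou}(x,t)\le\zeta_{\uu}(x,t),\qquad y<x,\quad t>0 .
\end{equation}
Thus both functions are strictly increasing and have the same one-sided limits. Set $u=\ou$. By semicontinuity, $\ou=u_-$ and $\uu=u_+$. Hence $\ou$ and $\uu$ are the envelopes of $u$, and $u$ is a $\kappa$-solution. Property (1) and the convergence follow. Property (3) follows from (B), its symmetric form, and semicontinuity.

The same argument shows that every $\kappa$-solution satisfies (1), and that its envelopes are $u_-$ and $u_+$. Given two $\kappa$-solutions with the same datum, apply Proposition \ref{p:comp} in both orders and let $y\uparrow x$. They agree at their common continuity points, which proves uniqueness.

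\step2 For (2), we use generalized characteristics as in \cite{Daf}. By (\ref{mono}), for each $\xi\in\R$ and $t>0$ there is exactly one point $X=X(\xi,t)$ with $\zeta_{\ou}(X,t)\le\xi\le\zeta_{\uu}(X,t)$. It is continuous in $t$. By Lemma \ref{l:back}, its left Dini derivatives in $t$ lie in $[u_+(X,t),u_-(X,t)]$. In particular, it is Lipschitz in $t$.

If two such curves satisfy $X<X'$ at time $t$, then $u_-(X',t)-u_+(X,t)<(X'-X)/t$ by (\ref{mono}). Hence $|X'-X|/t$ is nonincreasing, and curves which meet remain together.

Only one curve arrives at a continuity point, whereas a whole interval of curves passes through a jump point. The curve arriving at a continuity point has therefore met no jump. It satisfies $\partial_tX=u=(X-\xi)/t$, so it is a straight line along which $u$ is constant. By Lemma \ref{l:trace}, this constant is $u_0(\xi)$.
\end{proof}

\begin{corollary}\label{cor}
The function $u^0$ is the entropy solution of (\ref{burgers}). For $0<\kappa<\infty$, the following are equivalent:
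\begin{enumerate}
\item $u^\kappa$ is a weak solution of (\ref{burgers});
\item $u^\kappa=u^0$ almost everywhere;
\item every jump of $u^0$ satisfies $u_-+u_+=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows by taking $\tau_n=0$ in Theorem \ref{t:finite} and using the classical vanishing viscosity theorem \cite{Hopf}.

By (\ref{gal}), for a function with envelopes $u_\pm$, condition (B) and its symmetric form need only be checked at jumps, and only for $(a,b)=(u_-,u_+)$. If all jumps satisfy $u_-+u_+=0$, these conditions do not depend on $\kappa$. So (3) implies (2), and (2) clearly implies (1).

Suppose that (1) holds, and let $(x_0,t_0)$ be a jump point of $u^\kappa$. As $h\downarrow0$, the functions $u^\kappa(x_0+hx,t_0+ht)$ converge boundedly and almost everywhere on $\{t>0\}$ to a single jump of speed $c_\kappa(u_-,u_+)$. This limit is a weak solution, so its speed is $(u_-+u_+)/2$. By Theorem \ref{t:wave}, $u_-+u_+=0$. Hence $u^\kappa$ is a $0$-solution, and (3) follows from uniqueness.
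\end{proof}

\section{The singular limit for a dominant delay}

In this section, we assume (\ref{H}), together with
\begin{equation}\label{Hinf}
\tau_n>0,\qquad \nu_n/\tau_n\to0,\qquad u_0\text{ is Lipschitz with constant }L .
\end{equation}
The value $\nu_n=0$ is allowed. Lemma \ref{l:flat} is no longer of any use. We exploit instead the fact that a boundary layer which moves into a region travels many times its own width during one delay. It therefore does not affect its own convection velocity.

\begin{lemma}\label{l:cone}
Let $\xi<x'$, $k=u_0(\xi)\ge0$ and $\lambda_0=k/(x'-\xi)$. Suppose that $u_0(x)\ge\lambda_0(x'-x)$ on $[\xi,x']$. Put $z=x-\xi-kt$. Then, at all points with $t\ge0$, $z>0$ and $x<x'$,
\[
k-\frac{\lambda_0z}{1-\lambda_0t}\le\uu(x,t)\le\ou(x,t)\le k+\frac{Lz}{1-\lambda_0t}.
\]
\end{lemma}

\begin{proof}
\step1 At such points $\lambda_0t<1$. Fix $t_1>0$ with $\lambda_0t_1<1$, and set
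\[
\lambda(t)=\frac{\lambda_0}{1-\lambda_0t},\qquad \Lambda(t)=\frac{L}{1-\lambda_0t},\qquad \Lambda_1=\max\{\lambda(t_1),\Lambda(t_1)\}.
\]
Then $\lambda'=\lambda^2$, $\Lambda'=\lambda\Lambda$ and $k-\lambda z=\lambda(x'-x)$. Let $N=2\Lambda_1+4$ and $g(t)=\eps e^{Nt}$, where $\eps>0$ is small. Define
\[
r_1=z-g,\qquad r_2=x'-x-g,\qquad \Omega=\{0\le t\le t_1,\ r_1\ge0,\ r_2\ge0\}.
\]
By (\ref{Hinf}), we can choose $\theta=\theta_n$ with $\theta\tau_n\to\infty$ and $\theta\nu_n\to0$. Put $B=2M(e^{-\theta r_1}+e^{-\theta r_2})$ and
\[
\phi^+=k+\Lambda z+g+B,\qquad \phi^-=k-\lambda z-g-B .
\]
We claim that $\phi^-<u^n<\phi^+$ in $\Omega$ for large $n$. The lemma follows by letting $n\to\infty$ and then $\eps\to0$.

\step2 The claim holds on the lateral boundary of $\Omega$, where $B\ge2M$. For large $n$, it also holds when $t\le\tau_n$, by Lemma \ref{l:trace} and the bounds $k-\lambda_0z\le u_0\le k+Lz$ at $t=0$. If it fails, there is thus a first contact point $(x,t)$, with $t>\tau_n$ and $r_1,r_2>0$.

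The point $(x,t-\tau_n)$ belongs to $\Omega$, and both $r_1$ and $r_2$ are at least $N\eps\tau_n$ there. Since $\theta\tau_n\to\infty$, the value of $B$ at this point tends to zero. Hence, for large $n$, the velocity $\beta=u^n(x,t-\tau_n)$ satisfies
\begin{equation}\label{beta}
-2g\le k-\lambda z-2g\le\beta\le k+\Lambda z+2g,
\end{equation}
where all functions are evaluated at $(x,t)$.

\step3 Using (\ref{beta}) and $\theta\nu_n\le\eps$, we find at the contact point
\begin{align*}
\LL e^{-\theta r_1}&=\theta e^{-\theta r_1}(k+Ng-\beta-\theta\nu_n)\ge\theta e^{-\theta r_1}(\eps-\Lambda_1r_1),\\
\LL e^{-\theta r_2}&=\theta e^{-\theta r_2}(Ng+\beta-\theta\nu_n)\ge0 .
\end{align*}
Since $\theta\to\infty$, this gives $\LL B\ge-o(1)$, uniformly in $r_1\ge0$. Furthermore,
\begin{align*}
\LL(k+\Lambda z+g)&=\Lambda(\lambda z+\beta-k)+Ng\ge(N-2\Lambda)g\ge4\eps,\\
\LL(k-\lambda z-g)&=-\lambda(\lambda z+\beta-k)-Ng\le(2\lambda-N)g\le-4\eps .
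\end{align*}
Thus $\LL\phi^+>0>\LL\phi^-$ for large $n$. As $\LL u^n=0$, this is impossible at a first contact point.
\end{proof}

Our second convergence result is the following.

\begin{theorem}\label{t:infinite}
Assume (\ref{H}) and (\ref{Hinf}). Define
\[
u^\infty(x,t)=
\begin{cases}
\min\{k>0:\ k=u_0(x-kt)\}&\text{if }u_0(x)>0,\\
0&\text{if }u_0(x)=0,\\
\max\{k<0:\ k=u_0(x-kt)\}&\text{if }u_0(x)<0 .
\end{cases}
\]
For every $t>0$, the map $x\mapsto x-tu^\infty(x,t)$ is increasing, and $u^n(\cdot,t)\to u^\infty(\cdot,t)$ at each continuity point of $u^\infty(\cdot,t)$, and hence in $L^1_{\rm loc}(\R)$.
\end{theorem}

\begin{proof}
\step1 Let $P_t(\xi)=\xi+tu_0(\xi)$ and $\Xi(x,t)=x-tu^\infty(x,t)$. Then $P_t(\Xi)=x$, and
\[
\Xi(x,t)=
\begin{cases}
\max\{\xi\le x:\ P_t(\xi)\le x\}&\text{if }u_0(x)\ge0,\\
\min\{\xi\ge x:\ P_t(\xi)\ge x\}&\text{if }u_0(x)\le0 .
\end{cases}
\]
Both expressions are nondecreasing in $x$. Two points at which $u_0$ has opposite signs are separated by a zero of $u_0$, where both expressions apply. Hence $\Xi(\cdot,t)$ is increasing.

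From now on, $x_1$ is a continuity point of $u^\infty(\cdot,t_1)$ and $k_1=u^\infty(x_1,t_1)$. We show that $\ou=\uu=k_1$ at $(x_1,t_1)$.

\step2 Suppose that $k_1>0$; the case $k_1<0$ is symmetric. We first check that $u^\infty$ is jointly continuous at $(x_1,t_1)$. For $0<k'<k_1$, we have $u_0(x_1-kt_1)>k$ on $[0,k']$. This persists near $(x_1,t_1)$, so $u^\infty$ is lower semicontinuous there. Next, let $\xi=\Xi(x,t_1)$ with $x<x_1$ close to $x_1$. Then $P_{t_1}(\xi)<x_1$, so that $\Xi\ge\xi$ near $(x_1,t_1)$. Letting $x\uparrow x_1$ gives upper semicontinuity.

Fix $\eta\in(0,k_1)$. For small $h>0$, set
\[
T=t_1+h,\qquad x'=x_1+(k_1-\eta)h,\qquad k=u^\infty(x',T),\qquad \xi=x'-kT .
\]
Since $k$ is the least positive root, Lemma \ref{l:cone} applies with $\lambda_0=1/T$. At $(x_1,t_1)$, we have $z/h=k-k_1+\eta\to\eta$. Therefore, for small $h$,
\[
k-z/h\le\uu(x_1,t_1)\le\ou(x_1,t_1)\le k+LTz/h .
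\]
It remains to let $h\to0$ and then $\eta\to0$.

\step3 Suppose that $k_1=0$, that is, $u_0(x_1)=0$. Let $\eta>0$. On each side of the line $x=x_1$, we construct a segment which starts at $t=0$, extends beyond $t=t_1$ and stays within $C\eta$ of this line, and on which $|\ou|,|\uu|\le2\eta$. Here $C$ does not depend on $\eta$.

If $u_0$ vanishes identically near $x_1$ on the given side, Lemma \ref{l:cone} with $k=0$ provides a vertical segment. Otherwise, there is a continuity point $x'$ of $u^\infty(\cdot,t_1)$ on that side with $|x'-x_1|<\eta$ and $0<|u^\infty(x',t_1)|<\eta$. By symmetry, assume this value is positive. By Step 2, $k=u^\infty(x',T)\in(0,\eta)$ for some $T\in(t_1,t_1+1)$. Apply Lemma \ref{l:cone} with $\xi=x'-kT$, and take the line $z=\delta(1-t/T)$ with $\delta>0$ small, up to a time in $(t_1,T)$. This segment lies over $[\xi,x']$, where $u_0>0$, so it does not meet $x=x_1$.

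Between the feet of the two segments, $|u_0|\le LC\eta$. The maximum principle for $\LL$ between the segments gives $|\ou|,|\uu|\le(2+LC)\eta$ at $(x_1,t_1)$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
(i) Let $u_0(x)=\min\{2,\max\{1,1-x\}\}$. For $t>1$, the entropy solution is a jump from $2$ to $1$ travelling at speed $3/2$, whereas $u^\infty$ is the same jump travelling at speed $1$. Combining this with Corollary \ref{cor} and passing to subsequences, we see that a sequence $(\nu_n,\tau_n)\to(0,0)$ selects the entropy solution for all bounded Lipschitz data if and only if $\tau_n/\nu_n\to0$.

(ii) If $u_0$ is supported in $[0,\ell]$, then so is $u^\infty(\cdot,t)$, and $|u^\infty|\le\ell/t$. The mass therefore tends to zero, while it is conserved by the entropy solution.
\end{remark}

\section{Global stability of the travelling waves}

We now fix $\nu$ and $\tau$ and turn to the behavior for large times. The results of Section 4 will be used to remove the part of a large perturbation which lies outside $[b,a]$.

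\begin{theorem}\label{t:stab}
Let $\nu>0$, $\tau>0$, $\kappa=\tau/\nu$ and $a>b$. Let $U$ solve (\ref{tw}) with $c=c_\kappa(a,b)$. Suppose that, for some $C,\gamma_0>0$, the history satisfies
\[
|v(x,0)-a|\le Ce^{\gamma_0x},\qquad |v(x,0)-b|\le Ce^{-\gamma_0x},\qquad x\in\R .
\]
Then there is $x_0\in\R$ such that the solution of (\ref{1}) satisfies
\[
\lim_{t\to\infty}\ \sup_{x\in\R}\Big|u(x,t)-U\Big(\frac{x-ct-x_0}{\nu}\Big)\Big|=0 .
\]
\end{theorem}

\begin{proof}
By scaling, we take $\nu=1$ and $\tau=\kappa$. With $M'=M+\gamma_0$, the maximum principle gives, for $t\ge0$,
\begin{equation}\label{tails}
|u-a|\le Ce^{\gamma_0(x+M't)},\qquad |u-b|\le Ce^{-\gamma_0(x-M't)} .
\end{equation}

\step1 We show that
\begin{equation}\label{range}
\sup_xu(x,t)\to a,\qquad \inf_xu(x,t)\to b\qquad\text{as }t\to\infty .
\end{equation}
By symmetry, it suffices to treat the supremum, which decreases to some $S\ge a$. Suppose that $S>a$. By Theorem \ref{t:wave}, we can choose $\eps\in(0,a-b)$ such that $c'=c_\kappa(S+2\eps,b+\eps)<S$. For $t_0$ large, (\ref{tails}) shows that a translate of the wave from $S+2\eps$ to $b+\eps$ dominates $u$ on $[t_0-\kappa,t_0]$. By Lemma \ref{l:comp}, it does so for all later times.

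The functions $u^n(x,t)=u(n^2x,n+n^2t)$ solve (\ref{1}) with $\nu_n=n^{-2}$ and $\tau_n=\kappa\nu_n$. Their upper limit satisfies $\ou\le S$ everywhere, and $\ou\le a$ wherever $|x|>M't$ or $x>c't$. Moreover, $\ou(x_1,1)=S$ for some $x_1\le c'$.

Take $\sigma$ with $\max(a,c')<\sigma<S$. For $\delta>0$, the maximum of $\ou-\delta(x-\sigma t)$ over $[-M'-1,M'+1]\times[0,1]$ exceeds $S$, so it is not attained at the origin. If $\delta$ is small, then $\ou>\sigma$ at a maximum point. This point thus satisfies $|x|\le M't$ and $t>0$. But Lemma \ref{l:sub} and (A) give $\ou\le\sigma$ there. This contradiction proves (\ref{range}).

\step2 We fix some constants. Let
\[
m=\tfrac12\min(a-c,c-b),\qquad \gamma=\min\Big(\frac{\gamma_0}2,\frac m4\Big),\qquad \omega=\frac{m\gamma}8,
\]
and put $\rho(z)=1/\cosh(\gamma z)$. By (\ref{tw}), $|U'(z)|\le Ce^{-m|z|}$. By (\ref{range}) and Lemma \ref{l:flat}, applied to $u$ and to $-u$, there are $\delta_0>0$ and $T_0\ge\kappa$ such that, for $t\ge T_0$,
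\begin{equation}\label{drift}
\begin{aligned}
u(x,t)\ge a-\delta_0&\ \Longrightarrow\ u(x,t-\kappa)\ge a-m/2,\\
u(x,t)\le b+\delta_0&\ \Longrightarrow\ u(x,t-\kappa)\le b+m/2 .
\end{aligned}
\end{equation}
Choose $Y$ with $\tanh(\gamma Y)\ge1/2$, $U(-Y)\ge a-\delta_0$ and $U(Y)\le b+\delta_0/2$. Finally, set $C_0=\omega+\gamma^2+\gamma(2M+m)$ and
\[
C_1=e^{\omega\kappa}+1+\frac{C_0}{\min_{|z|\le Y}|U'(z)|},\qquad \delta=\min\Big(\frac{\delta_0}2,\frac m{2C_1}\Big).
\]

\step3 Given $t_1\ge T_0$, $s_1\in\R$ and $Q>0$, define for $t\ge t_1$
\[
q(t)=Qe^{-\omega(t-t_1)},\qquad \bar q=\min(\delta,q),\qquad s(t)=s_1+C_1\int_{t_1}^t\bar q(r)\,dr .
\]
Extend these functions by their values at $t_1$ to $[t_1-\kappa,t_1]$, and put $z=x-ct-s(t)$. We claim that if
\begin{equation}\label{trap}
u(x,t)<U(z)+\min\{\delta,\,q(t)\rho(z)\}\qquad\text{for all }x\in\R
\end{equation}
holds on $[t_1-\kappa,t_1]$, then it holds for all $t\ge t_1$.

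By (\ref{tails}), $u-U(z)=o(\rho(z))$ as $|x|\to\infty$, uniformly on bounded time intervals. If the claim fails, there is therefore a first contact point $(x,t)$. There, $u$ touches from below either $U(z)+\delta$, or $U(z)+p$ with $p=q\rho(z)\le\bar q$. The operator $\LL$, applied to the touching function, must be nonpositive at this point.

Since $s$ is nondecreasing, (\ref{trap}) at time $t-\kappa$ shows that $\beta=u(x,t-\kappa)$ is at most $U(z+c\kappa)+e^{\omega\kappa}\bar q(t)$. Hence
\begin{equation}\label{LU}
\LL U(z)=\big(\beta-U(z+c\kappa)-s'\big)U'(z)\ge(C_1-e^{\omega\kappa})\,\bar q\,|U'(z)|>0 .
\end{equation}
This excludes the first possibility. For the second, $\rho''\le\gamma^2\rho$ gives
\[
\LL p\ge p\big(-\omega-\gamma^2-\gamma(\beta-c-s')\tanh(\gamma z)\big),
\]
and $0\le s'\le m/2$. If $z\le-Y$, then $u(x,t)\ge a-\delta_0$, so $\beta-c-s'\ge m$ by (\ref{drift}). If $z\ge Y$, then likewise $\beta-c-s'\le-m$. In both cases $\LL p\ge0$. If $|z|\le Y$, then $\LL p\ge-C_0\bar q$. Together with (\ref{LU}) and the choice of $C_1$, this gives $\LL(U(z)+p)>0$ in every case. The claim follows.

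\step4 Let $\hat u(y,t)=u(y+ct,t)$ and $\|f\|_\rho=\sup|f|/\rho$. Call $s$ an \emph{upper shift} if
\[
\big\|\big(\hat u(\cdot,t)-U(\cdot-s)\big)_+\big\|_\rho\to0\qquad\text{as }t\to\infty .
\]
Lower shifts are defined in the same way with the negative part. Whenever Step 3 applies, $s(\infty)$ is an upper shift, and
\begin{equation}\label{shift}
s(\infty)\le s_1+C_1Q/\omega .
\end{equation}
By (\ref{range}) and (\ref{tails}), Step 3 does apply if we take $t_1$, then $s_1$, and then $Q$ large enough. Thus upper shifts exist. By symmetry, so does a lower shift $s_-$. The set of upper shifts is closed and bounded below by $s_-$. After a translation, we may assume that its least element is $0$. Then
\begin{equation}\label{corr}
U(y-s_-)-o(1)\rho(y)\le\hat u(y,t)\le U(y)+o(1)\rho(y)\qquad\text{as }t\to\infty .
\end{equation}

\step5 Let $t_j\to\infty$. By parabolic estimates, a subsequence of $\hat u(y,t+t_j)$ converges locally in $C^{2,1}$ to a solution $W(y,t)$ of the equation in the moving frame, defined for all $t\in\R$. Since $U-U(\cdot-s_-)=o(\rho)$ at infinity, (\ref{corr}) shows that the convergence also holds in $\|\cdot\|_\rho$, locally uniformly in $t$. It also shows that $w=W-U\le0$. This function satisfies
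\[
w_t+\big(W(y+c\kappa,t-\kappa)-c\big)w_y-w_{yy}=|U'|\,w(y+c\kappa,t-\kappa)\le0 .
\]

Suppose that $w\not\equiv0$. By the strong maximum principle, $w<0$ on $\R\times[t_*-\kappa,t_*]$ for some $t_*$. On this strip,
\[
\sup\frac{\big(W(y,t)-U(y+\eta)\big)_+}{\rho(y+\eta)}=o(\eta)\qquad\text{as }\eta\downarrow0 .
\]
Indeed, the numerator vanishes on any given compact set for small $\eta$, and it is everywhere at most $U(y)-U(y+\eta)\le C\eta e^{-m|y|}$.

Fix $\eta$ so small that $Q=\omega\eta/(2C_1)$ exceeds this supremum and is less than $\delta$. For large $j$, Step 3 applies with starting time $t_j+t_*$ and $s_1=-\eta$. By (\ref{shift}), there is an upper shift not exceeding $-\eta/2$, which contradicts minimality. Hence $W=U$. Since the sequence $(t_j)$ was arbitrary, $\hat u(\cdot,t)\to U$ uniformly.
\end{proof}

\begin{remark}
Every solution of (\ref{tw}) with $a>b$ has exponential tails, because $b<c<a$. Theorem \ref{t:stab} therefore shows that the profile is unique up to translation.
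\end{remark}

\section{Conclusion}

For the time-delayed Burgers equation on the line, the effect of a small delay is governed by the ratio $\tau/\nu$. The delay is negligible for all bounded Lipschitz data exactly when this ratio tends to zero. A finite positive ratio produces a well-posed non-conservative dynamics with the shock law (\ref{law}), and an infinite ratio produces, for Lipschitz data, the explicit limit $u^\infty$. The viscous shocks attract all exponentially localized perturbations, whatever the delay.

Three questions are left open: the case $\kappa=\infty$ for merely continuous data, the higher nonlinearities $u^\alpha(x,t-\tau)u_x$ proposed in \cite{ACS}, and the corresponding limit for the fourth order equation of \cite{ACS}, where the maximum principle is not available.

\end{document}
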